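# Steering the controlled Heston model into a small target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Heston model in which the variance of the price is multiplied by a control with values in $[a,b]$, $0<a<b$, and the two noises have correlation $\rho\in(-1,1)$. We prove that the largest probability of ending within $\varepsilon$ of a given price is of order $\varepsilon^{\min(\alpha,\beta)}$, up to a logarithmic factor when $\alpha=\beta$. Here $\alpha$ is Barenblatt's exponent, known from the case of constant variance, and $\beta$ is a second exponent, produced by paths whose variance nearly vanishes at maturity. The rate $\varepsilon^\alpha$ holds for all $a,b,\rho$ if and only if Feller's condition is satisfied. It holds for all $a,b$ and all variance parameters if and only if $\rho=0$.

## 1. Introduction

Stochastic volatility models describe markets in which calm and turbulent periods alternate. In the Heston model [12] the variance of the price is a square-root diffusion. Its behaviour near zero is governed by the Feller index $\nu=2k\theta/\sigma^2$, and its coupling to the price by a correlation $\rho$.

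Barbu, Benazzoli and Di Persio [5] let an outside agent, such as a central bank, multiply the variance of the price by a control $u\in[a,b]$. They construct feedback controllers under Feller's condition $\nu\ge1$, from a dynamic programming equation without mixed derivative, that is, for $\rho=0$. Fouque and Ning [10] use the same dynamics, with correlation, as a model of uncertain volatility with stochastic bounds.

Such an agent cannot change the drift. How well can it nevertheless bring the price to a prescribed level $K$ at a prescribed time $T$? We measure this by the largest probability $\Pi(\varepsilon)$ of ending in $[K-\varepsilon,K+\varepsilon]$. A constant control gives a probability of order $\varepsilon$.

For constant variance the question goes back to McNamara [15], and the answer is $\varepsilon^\alpha$. The number $\alpha=\alpha(a/b)\in(0,1)$ is the anomalous exponent of Barenblatt's equation, see [6, 13] and Armstrong and Trokhimtchouk [2]. Discrete versions were studied in [1, 11], and Armstrong and Zeitouni [3] obtained the sharp order for uniformly elliptic martingales with bounded steps. In these works the admissible variances range over a fixed set. In the Heston model this set is random and can shrink to zero.

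Our aim is to find the order of $\Pi(\varepsilon)$ for all $\nu>0$ and $|\rho|<1$. We show that there is a second exponent $\beta=\beta(a/b,\nu,|\rho|)$ such that
$$\Pi(\varepsilon)\asymp\varepsilon^{\min(\alpha,\beta)}\qquad\text{if }\alpha\ne\beta .$$
Either of the two hypotheses of [5] implies $\alpha<\beta$, and neither can be weakened on its own. For every $\nu<1$, and also for every $\rho\neq0$, the remaining parameters can be chosen so that $\beta<\alpha$. In that regime a nearly optimal controller succeeds mainly on paths whose final variance is $O(\varepsilon)$, although it has no influence on the variance process.

The paper is organized as follows. Section 2 states the problem and estimates $\alpha$. Section 3 proves a Harnack inequality for the dynamic programming equation, valid up to zero variance. Section 4 constructs $\beta$, and Section 5 determines the order of $\Pi$. Section 6 compares the two exponents.

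## 2. The Heston target problem

Let $W_2,W_3$ be independent Brownian motions, and put
$$W_1=\rho W_2+\eta W_3,\qquad |\rho|<1,\qquad \eta=\sqrt{1-\rho^2}.$$
Consider the system
$$
\begin{cases}
dX_1=\mu X_1\,dt+X_1\sqrt{uX_2}\,dW_1,& X_1(0)>0,\\
dX_2=k(\theta-X_2)\,dt+\sigma\sqrt{X_2}\,dW_2,& X_2(0)\ge0,
\end{cases}\tag{2.1}
$$
with deterministic initial data, $\mu\in\mathbb R$ and $k,\theta,\sigma>0$. A control $u$ is a process with values in $[a,b]$, $0<a<b$, which is progressively measurable for the Brownian filtration. Given $K,T>0$, our problem is the following.

**(P)** Find the order, as $\varepsilon\to0$, of $\ \Pi(\varepsilon)=\sup_u\mathbb P(|X_1(T)-K|\le\varepsilon)$.

The letters $c,C$ denote positive constants which may depend on the data of the problem, but never on the control or on the scales $\varepsilon,\delta,r,t$. We write $A\asymp B$ if $cB\le A\le CB$.

Set $X=\frac2\sigma\big(\log(X_1/K)+\mu(T-t)\big)$ and $Y=2X_2/\sigma^2$. Then $Z=(X,Y)$ lives in $\mathbb H=\mathbb R\times[0,\infty)$ and solves
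$$
dX=-\varkappa\tfrac\sigma2\,uY\,dt+\sqrt{2uY}\,dW_1,\qquad dY=(\nu-\varkappa kY)\,dt+\sqrt{2Y}\,dW_2\tag{2.2}
$$
with $\varkappa=1$. We denote its initial point by $z_0$. Other values $\varkappa\ge0$ arise by scaling, and we call the case $\varkappa=0$ *homogeneous*.

We use the following facts, see [17, Chapters IX and XI]. The process $Y$ is a pathwise unique strong solution, and it is nondecreasing in its initial value. If $Y(0)=0$, then $Y(t)$ has a Gamma law of shape $\nu$ and scale $\int_0^te^{-\varkappa ks}ds$. For $\varkappa=0$ the process $2Y$ is a squared Bessel process, the measure $y^{\nu-1}dy$ is invariant, and
$$
\mathbb E_0\exp\Big(-\lambda\int_0^1Y\,ds\Big)=(\cosh\sqrt\lambda)^{-\nu}.\tag{2.3}
$$

We also use Barenblatt's self-similar solution, see [13] or [2, Theorem 1.1, Proposition 3.9 and Remark 3.13]. There are a unique $\alpha=\alpha(a/b)>0$ and a unique positive even function $f\in C^2(\mathbb R)$, with $f(0)=1$ and $f(\xi)\le Ce^{-c\xi^2}$, such that
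$$
\Phi(s,x)=s^{-\alpha/2}f(x/\sqrt s)\quad\text{solves}\quad \Phi_s=\max_{u\in[a,b]}u\,\Phi_{xx}.\tag{2.4}
$$

**Theorem 2.1.** *The function $f$ is nonincreasing on $[0,\infty)$, and*
$$
(4b/a-3)^{-1/2}\le\alpha<1,\tag{2.5}
$$
$$
|\partial_x^i\partial_s^j\Phi|\le Cs^{-(\alpha+i+2j)/2}e^{-cx^2/s},\qquad i+j\le2.\tag{2.6}
$$

*Proof.* Equation (2.4) reads
$$2\max_u uf''=-\xi f'-\alpha f.$$
The right side is negative at $0$. At any positive zero its derivative is $(1+\alpha)\alpha f/\xi>0$. Since $f$ cannot be concave everywhere, there is exactly one such zero $\xi_0$. Thus $f$ is concave on $[0,\xi_0]$ and convex afterwards.

With $J=-f'(\xi_0)$ we get $-J\le f'\le0$ on $[0,\infty)$. Convexity gives $|f'(\xi)|\le f(\xi-1)$ for large $\xi$, and the equation then bounds $f''$. This proves (2.6).

We have $J=\alpha f(\xi_0)/\xi_0\le\alpha/\xi_0$. On $[0,\xi_0]$ we have $2af''\ge-\alpha$, so also $J\le\alpha\xi_0/(2a)$. Hence $J^2\le\alpha^2/(2a)$. Integrating the equation gives
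$$2(b-a)J=(1-\alpha)\int_0^\infty f,$$
so $\alpha<1$. Since $\int_0^\infty f\ge1/(2J)$,
$$1-\alpha^2\le2(1-\alpha)\le8(b-a)J^2\le4(b/a-1)\alpha^2 .$$
This is (2.5). ∎

## 3. The dynamic programming equation

Let $\mathcal C$ be the set of nonnegative, bounded, uniformly continuous functions on $\mathbb H$. For $F\in\mathcal C$ define
$$\varphi(t,z)=S_tF(z)=\sup_u\mathbb E_zF(Z(t)).$$
We write $S_t^\varkappa$ when the value of $\varkappa$ matters. These operators are monotone, positively homogeneous and countably subadditive. In particular $|S_tF-S_tF'|\le S_t|F-F'|$. They preserve constants, commute with translations in $x$, and satisfy
$$
S^\varkappa_{rt}[F(\cdot/r)](rz)=S^{r\varkappa}_tF(z).\tag{3.1}
$$

Although the square root is not Lipschitz, Nisio's construction [16] applies. Indeed, monotonicity gives $\mathbb E|Y^y(t)-Y^{y'}(t)|\le|y-y'|$, and $|\sqrt y-\sqrt{y'}|^2\le|y-y'|$. Hence $Z(t)\in L^1$ is uniformly continuous in $z$, uniformly in $u$. It is also continuous in $u$ for convergence in measure. So step controls suffice, and by backward induction $S_t$ is the supremum, over partitions, of products of one-step operators with constant controls.

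It follows that $S_t$ is a semigroup on $\mathcal C$ and does not depend on the filtered space carrying the Brownian motions. Moreover $\varphi$ is continuous, and $\varphi(t-s,Z(s))$ is a supermartingale for every control. Consequently
$$
\varphi(t,z)=\sup_u\mathbb E_z\,\varphi(t-\tau,Z(\tau))\tag{3.2}
$$
for stopping times $\tau\le t$, which may depend on $u$. By Itô's formula, $\varphi$ is a viscosity solution on $(0,\infty)\times\mathbb H$, the line $y=0$ included, of
$$
\varphi_t=\max_{u\in[a,b]}L^u\varphi,\qquad L^u=y\mathcal A^u+\nu\partial_y-\varkappa y\big(\tfrac\sigma2u\,\partial_x+k\partial_y\big),\tag{3.3}
$$
where $\mathcal A^u=u\,\partial_{xx}+2\rho\sqrt u\,\partial_{xy}+\partial_{yy}$.

**Definition 3.1.** A continuous function $\psi$ on $[t_0,t_1]\times\mathbb H$ is a *subsolution* if $\psi^+\to0$ uniformly as $|z|\to\infty$ and if, on $\{\psi>0,\ t>t_0\}$, it is of class $C^2$ and satisfies $\psi_t\le\max_uL^u\psi$.

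If $\psi$ is a subsolution and $\psi(t_0,\cdot)\le F\in\mathcal C$, then
$$\psi(t,\cdot)\le S_{t-t_0}F.\tag{3.4}$$
Otherwise $\psi-S_{t-t_0}F-\lambda(t-t_0)$ would have a positive maximum for small $\lambda>0$, contradicting (3.3).

Away from $y=0$, equation (3.3) is locally uniformly parabolic. There we use the Krylov–Safonov inequality [14], in its form for viscosity solutions [18], see also [4, Section 2]. It states that a nonnegative solution in a cylinder with connected base satisfies $\varphi(t,z)\le C\varphi(t',z')$ for points of a compact subset with $t'-t\ge h>0$. The constant depends only on the two sets, on $h$, and on the ellipticity and the bounds of the coefficients.

We need this inequality up to $y=0$. Results of this kind for other degenerate operators are in [8, 9]. Our proof adapts the iteration used for Carleson estimates in [7]. Put $B_r=\{z\in\mathbb H:|z|\le r\}$.

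**Theorem 3.1.** *Let $\varkappa\in\{0,1\}$ and $R\ge2$. There is $C$ such that, for all $F\in\mathcal C$ and $0<r\le R$,*
$$\varphi(t,z)\le C\varphi(t',z')$$
*whenever $z,z'\in B_{Rr}$, $t\ge r/R$ and $t+r/R\le t'\le Rr$.*

*Proof.* By (3.1) we may take $r=1$ and $\varkappa\le R$. Put $h=1/(3R)$ and $z_*=(0,1)$.

Start from $z'$ with a constant control. By moment bounds and comparison with the Gamma law, $Z(h)$ lies in a fixed compact subset of $\{y>0\}$ with probability at least $1/2$. Since $t'-h\ge t+2h$, the interior inequality gives
$$\varphi(t',z')\ge\mathbb E\,\varphi(t'-h,Z(h))\ge c\,\varphi(t+h,z_*).$$
By homogeneity, it remains to show that $\varphi(t+h,z_*)\le1$ implies $\varphi(t,\cdot)\le C$ on $B_R$.

For $s\ge h$ and $0<y\le1$, the interior inequality rescaled by the factor $y$ gives $\varphi(s,x,y)\le C\varphi(s+hy/8,x,2y)$. We iterate until the last coordinate exceeds $1$, which takes time at most $h/4$, and then compare with $(t+h,z_*)$. For some $C_1,n>0$ we obtain
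$$
\varphi(s,x,y)\le C_1y^{-n},\qquad h\le s\le t,\quad (x,y)\in B_{R+1},\quad y>0.\tag{3.5}
$$

Suppose that $\varphi(s,x,y)=M$ is large, where $2h\le s\le t$ and $(x,y)\in B_{R+1/2}$. Put $d=(2C_1/M)^{1/n}$, so that $y<d$. Let $\tau$ be the first time at which $Y=d$ or $|X-x|=Ad$, capped at $Ad$.

Before $\tau$ the drift of $Y$ is at least $\nu/2$. Thus $\mathbb E\tau\le2d/\nu$ and $\mathbb E\int_0^\tau Y\le2d^2/\nu$, whence $\mathbb E|X(\tau)-x|\le Cd$. By Markov's inequality we can fix $A$, independent of $M$ and $u$, such that $\mathbb P(Y(\tau)<d)\le1/4$.

Where $Y(\tau)=d$, (3.5) bounds $\varphi$ by $M/2$. So by (3.2) there is a point within distance $CM^{-1/n}$ of $(s,x,y)$, and not later in time, at which $\varphi\ge2M$.

If $\varphi(t,z)=M$ were large enough at some $z\in B_R$, this step could be repeated indefinitely, because the total displacement would be at most $C\sum_j(2^jM)^{-1/n}<h$. This contradicts the boundedness of $\varphi$. ∎

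## 4. The boundary exponent

We first ask that $X$ and $Y$ both be small at the final time. Set
$$g_r(z)=\min\{1,\,2(1-|z|/r)^+\},\qquad w_r(z)=(1+|z|/r)^{-1}.$$
For every $m>0$,
$$
c\,g_r\le w_r^m\le C\sum_{j\ge0}2^{-jm}g_{2^jr}.\tag{4.1}
$$

**Theorem 4.1.** *There is a number $\beta=\beta(a/b,\nu,|\rho|)\ge0$, continuous in $\rho\in(-1,1)$, with the following property. Let $\varkappa\in\{0,1\}$, $T_0,R\ge1$ and $m>\beta$. Then, for $0<r\le t\le T_0$,*
$$
c\,(r/t)^\beta\,\mathbf 1_{B_{Rt}}\le S_tg_r\le C(r/t)^\beta w_t^m,\qquad S_tw_r^m\le C(r/t)^\beta.\tag{4.2}
$$
*For $\varkappa=0$ no upper bound on $t$ is needed.*

*Proof.* Put $p(r,t)=S_tg_r(0)$.

*Step 1: the shape of $S_tg_r$.* Iterating Theorem 3.1, we find $m_0$ such that
$$
p(r,s)\le C(t/s)^{m_0}p(r,t),\qquad0<2s\le t\le8T_0.\tag{4.3}
$$
Since $p(r,t)\ge1/2$ when $t/r$ is small, it follows that $p(r,t)\ge c$ for $t\le8r$.

Fix $m\ge m_0$ and $r\le t\le T_0$. In the region $|z|\ge2A(s+r)$, $0\le s\le t$, consider
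$$\psi(s,z)=e^{As}(|z|-As)^{-m}.$$
There $y\le2(|z|-As)$, so
$$L^u\psi\le C_m\psi\Big(1+\frac1{|z|-As}\Big),\qquad \psi_s=A\psi\Big(1+\frac m{|z|-As}\Big).$$
Fix $A\geq1$ so large that $\psi_s\ge L^u\psi$ for all $u$. Note that $\psi\asymp(r+s+|z|)^{-m}$ in this region.

In the complementary cone $|z|\le2A(s+r)$ we have
$$S_sg_r(z)\le Cp(r,2s+2r)\le C\Big(\frac t{s+r}\Big)^mp(r,8t).$$
The first inequality is Theorem 3.1 if $s\ge r$, and follows from $p\ge c$ if $s\le r$. The second is (4.3).

Starting outside the cone, stop $(t-s,Z(s))$ when it enters the cone. Until then $\psi(t-s,Z(s))$ is a nonnegative supermartingale, and paths which never enter have zero payoff. So (3.2) yields
$$S_tg_r\le Cp(r,8t)\,w_t^m\quad\text{on }\mathbb H.$$

Since $\sup S_tg_r$ is nonincreasing in $t$, we deduce that $p(r,t')\le Cp(r,t'')$ whenever $t'\ge t''/8$ and $t''\le 8T_0$. (For $t''\le8r$ this is trivial.) Thus $p(r,\cdot)$ takes comparable values at comparable times. Applying Theorem 3.1 once more for the lower bound, we obtain, for every $m>0$,
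$$
c\,p(r,t)\,\mathbf 1_{B_{Rt}}\le S_tg_r\le Cp(r,t)\,w_t^m.\tag{4.4}
$$
By (4.4) and (4.1), all of (4.2) follows once we prove $p(r,t)\asymp(r/t)^\beta$.

*Step 2: the homogeneous system.* Let $\varkappa=0$. By (3.1), $p(r,t)=\pi(t/r)$, where $\pi(t)=S_t^0g_1(0)$, and Step 1 holds at all scales. For $m>m_0$, (4.1) and (4.3) give $S^0_tw_r^m(0)\le C\pi(t/r)$. Applying $S^0_{tt'}$ to (4.4) with $r=1$, we find
$$\pi(tt')\asymp\pi(t+tt')\asymp\pi(t)\pi(t'),\qquad t,t'\ge1.$$
The sequence $\log\pi(2^n)$ is therefore additive up to a bounded error, and so it stays within bounded distance of a linear sequence. This defines $\beta\ge0$ with
$$\pi(t)\asymp t^{-\beta},\qquad t\ge1.\tag{4.5}$$

The map $x\mapsto\lambda x$, $\lambda\ne0$, replaces $[a,b]$ by $[\lambda^2a,\lambda^2b]$ and $\rho$ by $\rho\operatorname{sign}\lambda$, and it does not change the exponent. Hence $\beta$ depends only on $a/b$, $\nu$ and $|\rho|$.

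All constants above are locally uniform in $\rho\in(-1,1)$. For fixed $t$, $\pi(t)$ is continuous in $\rho$, because $W_1=\rho W_2+\eta W_3$. So $\beta$ is a locally uniform limit of the continuous functions $-\log\pi(t)/\log t$.

*Step 3: the Heston system.* Fix $m>\beta$. We claim that
$$
|S_t^1F-S_t^0F|\le Ct^{1/2}w_t^m\qquad\text{if }F\in\mathcal C,\quad F\le w_t^{2m+1},\quad t\le T_0.\tag{4.6}
$$
Since $|\rho|<1$, the two systems are related by a Girsanov transformation whose integrand is bounded by $C\sqrt Y$. Novikov's condition holds on short intervals, because $Y$ has small exponential moments. The relative entropy is at most $C\,\mathbb E\int_0^tY\le Ct(y+t)$. By Pinsker's inequality the left side of (4.6) is at most $Ct\,w_t^{-1/2}$.

On the other hand, $v=(t^2+|z|^2)^{-m-1/2}$ satisfies $L^uv\le Cv/t$ for both systems. So the left side is also at most $Cw_t^{2m+1}$. The geometric mean of the two bounds gives (4.6).

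Now let $t_j=2^jr$, $v_j=S^1_{t_j}g_r$ and $e_j=2^{\beta j}v_j(0)$. Since $v_{j+1}=S^1_{t_j}v_j$, (4.4) and (4.6) give
$$|v_{j+1}-S^0_{t_j}v_j|\le Cv_j(0)\,t_j^{1/2}w_{t_j}^m.$$
We telescope and use (4.2) for $\varkappa=0$:
$$
|v_n(0)-S^0_{t_n-t_0}v_0(0)|\le\sum_{j<n}S^0_{t_n-t_{j+1}}|v_{j+1}-S^0_{t_j}v_j|(0)\le C\,2^{-\beta n}\sum_{j<n}t_j^{1/2}e_j .
$$
Also $S^0_{t_n-t_0}v_0(0)\asymp2^{-\beta n}$, because $cg_r\le v_0\le Cw_r^m$. Therefore
$$c-C\sum_{j<n}t_j^{1/2}e_j\le e_n\le C+C\sum_{j<n}t_j^{1/2}e_j .$$
As $\sum_{j<n}t_j^{1/2}\le3t_n^{1/2}$, the discrete Gronwall lemma gives $e_n\le C$ for $t_n\le T_0$. The left inequality then gives $e_n\ge c/2$ for $t_n\le t_*$, with $t_*>0$ independent of $r$. The remaining times require only a bounded number of doublings. Hence $p(r,t)\asymp(r/t)^\beta$. ∎

## 5. The optimal target probability

In this section $\varkappa=1$ and $Z(0)=z_0$. We split the target event according to the final variance.

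**Theorem 5.1.** *Uniformly in $0<\varepsilon\le\delta\le1$,*
$$\sup_u\mathbb P\big(|X(T)|\le\varepsilon,\ Y(T)\le\varepsilon\big)\asymp\varepsilon^\beta,\tag{5.1}$$
$$\sup_u\mathbb P\big(|X(T)|\le\varepsilon,\ \delta\le Y(T)\le2\delta\big)\asymp\varepsilon^\alpha\delta^{\beta-\alpha},\tag{5.2}$$
$$\sup_u\mathbb P\big(|X(T)|\le\varepsilon,\ Y(T)\ge1\big)\le C\varepsilon^\alpha.\tag{5.3}$$

*Proof.* Fix $m>\beta$. By Theorem 4.1,
$$
S_tg_r(z_0)\asymp S_tw_r^m(z_0)\asymp r^\beta,\qquad T/2\le t\le T,\quad0<r\le1.\tag{5.4}
$$
This gives (5.1).

Let $\chi$ be smooth, with values in $[0,1]$ and support in $[1/2,3]$. For $0\le t\le\delta$ put
$$U(t,x,y)=\chi(y/\delta)\,\Phi(s,x),\qquad s=\varepsilon^2+ty.$$
Then
$$U_t-L^uU=y\,\chi(y/\delta)\,(\Phi_s-u\Phi_{xx})-E^u,$$
where
$$E^u=2\rho\sqrt u\,yU_{xy}+yU_{yy}+(\nu-ky)U_y-\tfrac\sigma2uyU_x .$$
By (2.4), the minimum of $\Phi_s-u\Phi_{xx}$ over $u\in[a,b]$ is zero.

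On the support of $U$ we have $t/s\le1/y$ and $t\delta/2\le s\le6y^2$. In the bound (2.6), each $x$-derivative of $U$ thus costs a factor $Cs^{-1/2}$, and each $y$-derivative a factor $C/y$. Hence
$$
|E^u|\le C(1+y)\,s^{-(1+\alpha)/2}e^{-cx^2/s}\quad\text{on the support of }U,\tag{5.5}
$$
and so
$$|E^u|\le C(t\delta)^{-(1+\alpha)/2}w_\delta^m\quad\text{on }\mathbb H.$$
This error is integrable at $t=0$ because $\alpha<1$. Let $t_0=\vartheta\delta$, where $\vartheta\le\min(1,T/4)$ is a small constant.

*Upper bounds.* Take $\chi=1$ on $[1,2]$. We have $U(t_0,\cdot)\le C\delta^{-\alpha}w_\delta^m$. For every control, Itô's formula on $[T-t_0,T]$ and (5.4) give
$$\mathbb E\,U(0,Z(T))\le C\delta^{\beta-\alpha}+C\delta^\beta\int_0^{t_0}(t\delta)^{-(1+\alpha)/2}dt\le C\delta^{\beta-\alpha}.$$
On the event in (5.2) we have $U(0,Z(T))\ge f(1)\varepsilon^{-\alpha}$, and the upper bound follows.

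For (5.3), take $\delta=1$ and let $\chi$ vanish on $[0,1/2]$ and equal $1$ on $[1,\infty)$. Estimate (5.5) still holds, and $\sup_{t\le T}\mathbb EY(t)<\infty$. The same argument gives $\mathbb E\,U(0,Z(T))\le C$.

*Lower bound.* Take $\chi$ supported in $[1,2]$, with $\chi(3/2)=1$. For $C_1$ large,
$$U-C_1\delta^{-\alpha}(t/\delta)^{(1-\alpha)/2}$$
is a subsolution. Its value at $(t_0,0,3\delta/2)$ is at least $\delta^{-\alpha}\big(\frac12-C_1\vartheta^{(1-\alpha)/2}\big)$. For small $\vartheta$, (3.4) gives
$$S_{t_0}\big[\chi(y/\delta)f(x/\varepsilon)\big](0,3\delta/2)\ge\tfrac14(\varepsilon/\delta)^\alpha .$$

Let $F(x,y)=\chi(y/\delta)(1-|x|/\varepsilon)^+$, which is bounded by the indicator of the target in (5.2). We have
$$\chi(y/\delta)f(x/\varepsilon)\le C\sum_{j\in\mathbb Z}e^{-cj^2}F(x+j\varepsilon,y).$$
Subadditivity and translation invariance yield
$$\sum_{j\in\mathbb Z}e^{-cj^2}S_{t_0}F(j\varepsilon,3\delta/2)\ge c(\varepsilon/\delta)^\alpha .$$
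The terms with $|j|\varepsilon>R\delta$ contribute at most $C\varepsilon/(R\delta)\le CR^{-1}(\varepsilon/\delta)^\alpha$. So, for a large fixed $R$, we have $S_{t_0}F\ge c(\varepsilon/\delta)^\alpha$ at some point of $B_{(R+2)\delta}$.

Theorem 3.1 now gives $S_{2t_0}F\ge c(\varepsilon/\delta)^\alpha g_\delta$. Applying $S_{T-2t_0}$ and (5.4), we conclude that $S_TF(z_0)\ge c(\varepsilon/\delta)^\alpha\delta^\beta$. ∎

We can now answer problem (P). Call a family of controls $u_\varepsilon$ *nearly optimal* if it gives the event $\mathcal E_\varepsilon=\{|X_1(T)-K|\le\varepsilon\}$ probability at least $c\,\Pi(\varepsilon)$.

**Theorem 5.2.** *The following hold for all small $\varepsilon$.*

1. *If $\alpha<\beta$, then $\Pi(\varepsilon)\asymp\varepsilon^\alpha$. For nearly optimal controls,*
$$\mathbb P(X_2(T)\le\delta\mid\mathcal E_\varepsilon)\le C\delta^{\beta-\alpha},\qquad\varepsilon\le\delta\le1.$$
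2. *If $\beta<\alpha$, then $\Pi(\varepsilon)\asymp\varepsilon^\beta$. For nearly optimal controls,*
$$\mathbb P(X_2(T)\ge M\varepsilon\mid\mathcal E_\varepsilon)\le CM^{-(\alpha-\beta)},\qquad1\le M\le1/\varepsilon.$$
3. *If $\alpha=\beta$, then $c\,\varepsilon^\alpha\le\Pi(\varepsilon)\le C\varepsilon^\alpha\log(1/\varepsilon)$.*

*Proof.* For $\varepsilon\le K/2$, the event $\mathcal E_\varepsilon$ lies between $\{|X(T)|\le c\varepsilon\}$ and $\{|X(T)|\le C\varepsilon\}$. The lower bounds follow from (5.1) and from (5.2) with $\delta=1$.

Summing the three estimates of Theorem 5.1, with $\delta$ running over the numbers $2^j\varepsilon\le1$, $j\ge0$, gives
$$\Pi(\varepsilon)\le C\Big(\varepsilon^\beta+\varepsilon^\alpha\sum_\delta\delta^{\beta-\alpha}+\varepsilon^\alpha\Big).$$
This proves the upper bounds. For the conditional estimates, sum only over the stated range of variances and divide by $c\,\Pi(\varepsilon)$. ∎

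## 6. The effect of correlation

It remains to decide which exponent is smaller. Theorem 6.1 concerns only $\beta$, so in its proof $\varkappa=0$.

**Theorem 6.1.** *The boundary exponent has the following properties.*

1. *One always has $\beta>\nu$.*
2. *If $\rho=0$, then $\beta\ge\nu+\alpha$.*
3. *If $R:=\dfrac{|\rho|}{\eta}\big(1-\sqrt{a/b}\,\big)\sqrt{\nu/8}\ge2$, then $\beta\le\nu+2e^{-(R-1)^2/2}$.*
4. *For each $\rho\ne0$ there is $C_\rho$ such that, for all sufficiently small $a/b$,*
$$\limsup_{\nu\to0}\beta\le C_\rho\,(a/b)^{(1+1/\eta)/4}.$$

*Proof of 1.* Put
$$\bar v_t(y)=\sup_xS_tg_1(x,y),\qquad I(t)=\int_0^\infty\bar v_t(y)\,y^{\nu-1}dy.$$
By (4.2) with $m>\max(\beta,\nu)$, we have $I(t)\asymp t^{\nu-\beta}$ for $t\ge1$. Again by (4.2), there is $A$ such that
$$S_tg_1(x,y)\le\bar v_t(y)-ct^{-\beta}\qquad\text{for }|x|\ge At,\ y\le t.$$

We claim that, for every control and every initial point with $y\le t$,
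$$\mathbb P\big(|X(t)|\ge At,\ Y(t)\le t\big)\ge c.\tag{6.1}$$
By scaling, take $t=1$. Suppose that $x\ge0$, the other case being analogous. Let $\mathbb Q$ have density $\exp(\lambda W_3(1)-\lambda^2/2)$. Under $\mathbb Q$ the law of $Y$ is unchanged, and
$$X(1)\ge N+\lambda\eta\sqrt{2a}\int_0^1\sqrt Y\,ds,$$
where $N$ is a stochastic integral with $\mathbb E^{\mathbb Q}N^2\le C$. The last integral is at least its value for $Y(0)=0$, which is almost surely positive. Hence $\mathbb Q(X(1)<A)\to0$ uniformly as $\lambda\to\infty$, while $\mathbb Q(Y(1)\le1)\ge c$. Fix $\lambda$ large. Then (6.1) follows from the Cauchy–Schwarz inequality $\mathbb Q(\cdot)^2\le e^{\lambda^2}\mathbb P(\cdot)$.

The semigroup property now gives
$$\bar v_{2t}(y)\le\mathbb E_y\,\bar v_t(Y(t))-ct^{-\beta}\,\mathbf 1_{\{y\le t\}}.$$
Integrating against the invariant measure, we get $I(2t)\le(1-c)I(t)$. Hence $\beta>\nu$.

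*Proof of 2.* Start from $0$ and condition on the whole path of $W_2$. Since $\rho=0$, $W_1$ remains a Brownian motion. By (2.4), $\Phi\big(1+\int_s^tY,\,X(s)\big)$ is then a supermartingale in $s\in[0,t]$. Thus
$$\mathbb P(|X(t)|\le1\mid W_2)\le C\Big(\int_0^{t/2}Y\Big)^{-\alpha/2}.$$
The Markov property at time $t/2$ gives
$$\pi(t)\le C\,\mathbb E_0\Big[\Big(\int_0^{t/2}Y\Big)^{-\alpha/2}\Big]\ \sup_y\mathbb P_y\big(Y(t/2)\le1\big)\le Ct^{-\alpha}\,t^{-\nu}.$$
Here we used scaling, the finiteness of negative moments implied by (2.3), and comparison with the Gamma law. Now apply (4.5).

For the upper bounds we use the following criterion. Let $\psi\ge0$ be a nonzero subsolution on every interval $[1,t_1]$, homogeneous of degree $-\gamma$ in $(t,x,y)$, and suppose that $\psi(1,\cdot)$ decays faster than every power. By (3.4) and (4.2),
$$c(t+1)^{-\gamma}=\sup\psi(t+1,\cdot)\le Ct^{-\beta},\qquad t\ge1.$$
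Therefore $\beta\le\gamma$.

*Proof of 3.* Let $\Lambda$ and $\Theta>0$ be the first Dirichlet eigenvalue and eigenfunction of
$$\Theta''-v\Theta'=-\Lambda\Theta\quad\text{on }(-R,R).$$
The function $\Theta$ is even and $(e^{-v^2/2}\Theta')'<0$. So $v\Theta'\le0$, and hence $\Theta''\le0$. Testing the Rayleigh quotient with $\min(1,R-|v|)$ gives $\Lambda\le2e^{-(R-1)^2/2}$.

Put $\bar q=(\sqrt a+\sqrt b)/2$ and
$$M=y+\frac{\nu t}2,\qquad\zeta=\frac{x-\rho\bar q\,(y+\nu t)}M,\qquad\chi(\zeta)=\Theta\Big(\frac\zeta\eta\sqrt{\frac\nu{2b}}\Big),$$
with $\Theta$ extended by zero. Where $\chi>0$ we have $|\zeta|<|\rho|(\sqrt b-\sqrt a)/2$. So the feedback
$$\sqrt u=\bar q+\zeta/\rho\tag{6.2}$$
is admissible there.

Write $\mathcal A^u=(\partial_y+\rho\sqrt u\,\partial_x)^2+\eta^2u\,\partial_{xx}$, with $u$ frozen at the point under consideration. For fixed $t$, the level set of $\zeta$ through that point is a straight line with direction $(\rho\sqrt u,1)$. Thus $\chi(\zeta)$ behaves as a constant under the first term of $\mathcal A^u$.

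Moreover $\zeta_x=1/M$ and $\nu\zeta_y-\zeta_t=-\nu\zeta/(2M)$. The function $H=t^{-\nu}e^{-y/t}$ solves $H_t=yH_{yy}+\nu H_y$. Using $\chi''\le0$, $y\le M$ and $M\ge\nu t/2$, we obtain
$$
\begin{aligned}
(L^u-\partial_t)(H\chi)&=\frac HM\Big(\eta^2u\,\frac yM\,\chi''-\frac\nu2\zeta\chi'\Big)\\
&\ge\frac HM\Big(\eta^2b\,\chi''-\frac\nu2\zeta\chi'\Big)=-\frac{\nu\Lambda}{2M}H\chi\ge-\frac\Lambda tH\chi .
\end{aligned}
$$
Hence $t^{-\Lambda}H\chi(\zeta)$ is a subsolution of degree $-\nu-\Lambda$. It is supported in $|x|\le C(y+t)$, so it decays exponentially. The criterion gives $\beta\le\nu+\Lambda$.

*Proof of 4.* We may assume that $\rho>0$. Put $\ell=1/\eta>1$. Since only $a/b$ matters, we normalize
$$\sqrt a=N^{1-\ell},\qquad\sqrt b=N^{1+\ell},$$
with $N$ large. Let $c_\pm=(1\pm\eta)/\rho$, $\zeta_-=\sqrt a/c_-<1$ and $\zeta_+=\sqrt b/c_+>4$. On $\mathcal I=[-\sqrt b,\zeta_+]$ define
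$$
q(\zeta)=\begin{cases}\sqrt b,&\zeta<\zeta_-,\\ c_-\zeta,&\zeta_-\le\zeta<1,\\ c_+\zeta,&\zeta\ge1.\end{cases}
$$
For large $N$ its values lie in $[\sqrt a,\sqrt b]$. For $\gamma\in(0,1]$ put
$$D=(\zeta-\rho q)^2+\eta^2q^2,\qquad\omega(\zeta)=\exp\Big(2(1+\gamma)\int_1^\zeta\frac{v-\rho q(v)}{D(v)}\,dv\Big).$$

Where $q=c_\pm\zeta$ we have $D=2\eta^2\zeta^2/(1\mp\eta)$ and $2(\zeta-\rho q)/D=(1\mp\ell)/\zeta$. Thus
$$\omega=\zeta^{(1+\gamma)(1-\ell)}\ \text{ on }[1,\zeta_+],\qquad\omega=\zeta^{(1+\gamma)(1+\ell)}\ \text{ on }[\zeta_-,1].$$
On $[-\sqrt b,\zeta_-]$ we have $|\zeta-\rho q|/D\le1/(2\eta\sqrt b)$. So on that interval $\omega\le C_\rho\,\omega(\zeta_-)\le C_\rho\,a^{(1+\ell)/2}$.

Let $\chi_0$ equal $1$ on $[0,\zeta_+/2]$, vanish at the endpoints of $\mathcal I$, and be linear on the two remaining intervals. Since $\int_1^2\omega/D\ge c_\rho$, we have, uniformly in $\gamma\in(0,1]$,
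$$
\frac{\int_{\mathcal I}\omega\,\chi_0'^2}{\int_{\mathcal I}\omega D^{-1}\chi_0^2}<C_\rho\big(b^{-\ell/2}+a^{(1+\ell)/2}b^{-1/2}\big)=2C_\rho\,(a/b)^{(1+\ell)/4}.\tag{6.3}
$$
Choose $\gamma$ equal to twice the right side, which is at most $1$ when $N$ is large. It suffices to show that $\beta\le\gamma$ for small $\nu$.

By dominated convergence, we may replace $q$ by a continuous function with values in $[\sqrt a,\sqrt b]$, and redefine $D$ and $\omega$ accordingly, while keeping the strict inequality in (6.3). The Dirichlet problem
$$D\chi''+2(1+\gamma)(\zeta-\rho q)\chi'=-\lambda\chi\quad\text{on }\mathcal I$$
then has first eigenvalue $\lambda<\gamma/2$, with an eigenfunction $\chi\in C^2(\mathcal I)$. We extend $\chi$ by zero.

Let $\mathcal A^u$ act in variables $(\xi,n)$, $n\ge1$, and take $u=q(\xi/n)^2$. For $\xi/n\in\mathcal I$, differentiation gives
$$\mathcal A^u\big[n^{-\gamma}\chi^2(\xi/n)\big]=n^{-\gamma-2}\big(2D\chi'^2+(\gamma+\gamma^2-2\lambda)\chi^2\big)\ge c\,n^{-\gamma-2},$$
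because $\chi$ and $\chi'$ have no common zero in $\mathcal I$.

Take a smooth function $h\ge0$ which vanishes on $[1,2]$ and is affine with positive slope on $[3,\infty)$. For small $\delta_0>0$ put
$$G(\xi,n)=n^{-\gamma}\chi^2(\xi/n)-\delta_0h(n).$$
Then $\{G>0\}$ is bounded, and $\mathcal A^uG\ge c>0$ on this set. Nothing so far depends on $\nu$.

Finally, define
$$\psi(t,x,y)=t^{-\gamma}G^+(\xi,n),\qquad\xi=\frac x{\nu t},\qquad n=1+\frac y{\nu t}.$$
Where $\psi>0$, Euler's identity for the homogeneous part of $G$ gives
$$
\begin{aligned}
t^{\gamma+1}(L^u-\partial_t)\psi&=\frac{n-1}\nu\,\mathcal A^uG+\gamma G+\xi G_\xi+nG_n\\
&=\frac{n-1}\nu\,\mathcal A^uG-\delta_0\,(\gamma h+nh').
\end{aligned}
$$
The last term vanishes for $n\le2$ and is bounded on $\{G>0\}$. So $\psi$ is a subsolution for all small $\nu$. It has compact support in space, and the criterion gives $\beta\le\gamma$. ∎

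We say that *Barenblatt's rate holds* if $\Pi(\varepsilon)\asymp\varepsilon^\alpha$.

**Corollary 6.1.** *Let $0<a<b$, $\nu>0$ and $|\rho|<1$.*

1. *For fixed $a,b,\nu$, Barenblatt's rate holds for every $\rho$ if and only if $\nu\ge\alpha$. If $\nu<\alpha$, the exponent $\min(\alpha,\beta)$ equals $\alpha$ for small $|\rho|$, tends to $\nu$ as $|\rho|\to1$, and takes every value in $(\nu,\alpha]$.*
2. *For fixed $\nu$, Barenblatt's rate holds for all $a,b,\rho$ if and only if $\nu\geq1$, that is, $k\theta\ge\sigma^2/2$.*
3. *For fixed $\rho$, Barenblatt's rate holds for all $a,b,\nu$ if and only if $\rho=0$.*

*Proof.* By Theorem 5.2, the rate holds if $\beta>\alpha$ and fails if $\beta<\alpha$. Statement 1 follows from parts 1–3 of Theorem 6.1 and the continuity of $\beta$ in $\rho$.

Statement 2 follows from statement 1, since by (2.5) we have $\alpha<1$ and $\alpha\to1$ as $a/b\to1$.

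If $\rho=0$, then $\beta\ge\nu+\alpha>\alpha$. If $\rho\ne0$, the power $(1+1/\eta)/4$ in part 4 of Theorem 6.1 exceeds $1/2$, while $\alpha\ge\frac12(a/b)^{1/2}$ by (2.5). Choosing first $a/b$ and then $\nu$ small gives $\beta<\alpha$. This proves statement 3. ∎

**Remark 6.1.** The feedback (6.2) shows how correlation helps. In the homogeneous system, evaluate $\zeta$ and $M$ at the current state and the time left to maturity. As long as (6.2) is admissible, Itô's formula gives
$$d\zeta=-\frac{\nu\zeta}{2M}\,dt+\eta\,\frac{\sqrt{2uY}}M\,dW_3 .$$
The noise $W_2$ has disappeared, and $\zeta$ reverts to zero against a noise of size $\eta$. The controller thus ties the log-price to the variance, so that the price is near the target whenever the final variance is small. This feedback uses interior values of $[a,b]$, in contrast with the bang-bang controller in the example of [5].

## 7. Concluding comments

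We have found the order of the best probability with which a volatility controller can bring the Heston price into a small target, for all $\nu>0$ and $|\rho|<1$, up to a logarithm when $\alpha=\beta$. Two mechanisms compete. One acts at ordinary levels of the variance and gives Barenblatt's exponent $\alpha$. The other uses a collapse of the variance at maturity and gives $\beta$. The second can dominate only if the noises are correlated and Feller's condition fails.

We have not determined whether the logarithm in the critical case is present, and we have no closed formula for $\beta$. We also do not know whether $\beta$ is decreasing in $|\rho|$, which would give a single critical correlation when $\nu<\alpha$.
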